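# A Short Proof of the Q-Superlinear Convergence of Biggs' Method

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Biggs' method is the BFGS method with a secant equation rescaled by cubic interpolation. Schnabel proved that it converges Q-superlinearly to a minimizer at which the Hessian is positive definite and satisfies a Lipschitz condition. This holds for unit steps from a good starting point and matrix. It also holds, with a safeguard and a line search that prefers the unit step, for twice continuously differentiable convex functions with a bounded level set. We derive both results from one inequality: near the solution, the trace and determinant function of Byrd and Nocedal, plus a multiple of the objective, decreases at every step. The proof is self-contained and needs neither a preliminary linear rate nor a bounded deterioration theorem. We also show by example that when the minimizer is not unique, the iterates can approach the solution set without converging to a point.

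## 1. Introduction

We consider the minimization of a twice continuously differentiable function $f:R^n\to R$ by the iteration

$$x_{i+1}=x_i+\lambda_i d_i,\qquad d_i=-H_ig_i,\qquad \lambda_i>0. \tag{1.1}$$

Here $g_i=\nabla f(x_i)$, and the symmetric matrix $H_i$ approximates the inverse Hessian. Write $f_i=f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The matrix is updated by

$$H_{i+1}=\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\rho_i\frac{s_is_i^T}{s_i^Ty_i}, \tag{1.2}$$

so that $H_{i+1}y_i=\rho_is_i$. The choice $\rho_i=1$ gives the BFGS method. Biggs [2] fits a cubic to $f$ along the step and obtains the value

$$\hat\rho_i=\frac{s_i^Ty_i}{4g_{i+1}^Ts_i+2g_i^Ts_i-6(f_{i+1}-f_i)}. \tag{1.3}$$

The step length is either fixed at 1 or found by a line search. Given constants $0<\beta_1<\beta_2<1$ with $\beta_1<1/2$, we call a step *acceptable* if

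$$f_{i+1}\le f_i+\beta_1g_i^Ts_i,\qquad g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i. \tag{1.4}$$

Results on the rate of convergence concern a point $x_*$ such that, for some $\ell\ge 0$ and all $x$ near $x_*$,

$$\nabla f(x_*)=0,\quad \nabla^2f(x_*)\text{ is positive definite},\quad \|\nabla^2f(x)-\nabla^2f(x_*)\|\le\ell\|x-x_*\|. \tag{1.5}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive definite matrices are understood to be symmetric. Convergence is Q-superlinear if $\|x_{i+1}-x_*\|/\|x_i-x_*\|\to0$. The iteration stops if $g_i=0$. In our theorems this can happen only at a solution, so we consider only runs that do not stop.

The main result of Schnabel [14], contained in his Theorems 4.1 and 4.2, is that Biggs' method has two properties known for the BFGS method. These are the local convergence with unit steps proved by Broyden, Dennis and Moré [3], and the global convergence on convex functions proved by Powell [11]. In both cases the rate is Q-superlinear under (1.5). Schnabel estimates $\hat\rho_i-1$ and then appeals to the arguments of [3], [11] and Dennis and Moré [6,7]. Yuan [16] later analyzed a related choice of $\rho_i$.

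The simplest approach to the line search result that we know is due to Byrd and Nocedal [4]; see also [10, Section 6.4]. It uses the function $\operatorname{tr}B-\log\det B$ of the matrix $B=H^{-1}$. One first proves an R-linear rate and deduces that $\sum\|x_i-x_*\|<\infty$. This sum bounds the total harm done to the matrices by the variation of the Hessian. It then follows that the directions approach Newton's, and the theorems of Dennis and Moré finish the proof. The quantitative analysis of Jin, Jiang and Mokhtari [9] also begins with a linear rate. The result for unit steps is proved by a separate induction, which maintains a linear rate together with bounds on the matrices [3,13].

Our purpose is to remove the linear rate, the summation of the errors, and the separate local theory. Near the solution, one update can increase the Byrd–Nocedal function by at most a multiple of $f_i-f(x_*)$. If $d_i$ is close to the Newton step, that gap is at least halved, and its decrease pays for the increase. If $d_i$ is not close to the Newton step, the update improves the matrix by a fixed amount, which also pays for it. Thus a single nonnegative quantity decreases at every step, and both theorems follow.

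Several ingredients are not new. The identity in section 2 is a rearrangement of the one in [4]. Lemma 3.1 is the argument of Dennis and Moré [6,7], and the estimate of $\hat\rho_i$ is Schnabel's. The proof that $f_i\to\min f$ is Powell's in the language of [4], essentially as given by Ding, Jin, Yang and Zhou [8]. Rodomanov and Nesterov [12] add a matrix error to an iterate error in their study of greedy updates, where the choice of update direction makes the matrix error contract. To our knowledge, the new points are the two-case inequality of Theorem 3.3, its use for both theorems, and the example in section 5. We prove everything that we use.

Section 2 gives the algebra of the update and section 3 the decreasing quantity. Section 4 proves the two theorems. Schnabel words his global result as convergence of $\{x_i\}$ to a minimizer, without assuming that the minimizer is unique. Section 5 shows that this is false if taken literally, and must be read as convergence to the set of minimizers. That section is not needed for the proofs. Section 6 contains brief closing remarks.

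## 2. An identity for modified secant updates

In this section we compute the effect of (1.2) on the function

$$\psi(B)=\operatorname{tr}B-\log\det B-n,$$

defined for positive definite $B$. It is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $B$, so $\psi(B)\ge0=\psi(I)$. For vectors with $s^Tv>0$ we use the related quantity

$$\Delta(s,v)=\frac{\|v\|^2}{s^Tv}-1+\log\frac{\|s\|^2}{s^Tv}.$$

It does not change when $s$ and $v$ are multiplied by the same positive number. We write $B_i=H_i^{-1}$ and $z_i=y_i/\rho_i$.

**Lemma 2.1**

(a) $0\le\Delta(s,v)\le\|v-s\|^2/s^Tv$. If $\Delta(s,v)\to0$, then $\|v-s\|/\|v\|\to0$.

(b) If $H_i$ is positive definite, $s_i^Ty_i>0$ and $\rho_i>0$, then $H_{i+1}$ is positive definite and

$$\psi(B_{i+1})=\psi(B_i)-\Delta(s_i,B_is_i)+\Delta(s_i,z_i). \tag{2.1}$$

(c) $\Delta(s,Bs)\le\psi(B)$ for all positive definite $B$ and all $s\ne0$.

**Proof:** (a) Put $p=\|v\|^2/s^Tv$ and $q=\|s\|^2/s^Tv$, so that $pq\ge1$. Then

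$$\Delta(s,v)=p-1+\log q=(p-1-\log p)+\log pq,\qquad \frac{\|v-s\|^2}{s^Tv}=p+q-2.$$

The upper bound follows from $\log q\le q-1$. Both $p-1-\log p$ and $\log pq$ are nonnegative, which gives the lower bound. If their sum tends to zero, then $p\to1$ and $q\to1$. Hence $\|v-s\|^2/\|v\|^2=(p+q-2)/p\to0$.

(b) Omit the index $i$, and define

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz}. \tag{2.2}$$

With $V=I-sz^T/s^Tz$, update (1.2) reads $H_+=VHV^T+ss^T/s^Tz$. From $B_+s=z$, $B_+V=B-Bss^TB/s^TBs$ and $Vs=0$ we obtain $B_+H_+=V^T+zs^T/s^Tz=I$.

Take a basis consisting of $s$ and $n-1$ vectors orthogonal to $Bs$. In it, the quadratic forms $B$ and $B_+$ have matrices of the form

$$\begin{pmatrix}s^TBs&0\\0&S\end{pmatrix},\qquad \begin{pmatrix}s^Tz&w^T\\w&S+ww^T/s^Tz\end{pmatrix}.$$

In both, the Schur complement of the first entry is $S$. So $B_+$ is positive definite, and $\det B_+/\det B=s^Tz/s^TBs$. Taking the trace of (2.2) now gives

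$$\psi(B_+)-\psi(B)=\frac{\|z\|^2}{s^Tz}-\frac{\|Bs\|^2}{s^TBs}+\log\frac{s^TBs}{s^Tz}, \tag{2.3}$$

which is (2.1).

(c) This calculation holds for any $z$ with $s^Tz>0$. Take $z=s$, and use $\Delta(s,s)=0$ and $\psi(B_+)\ge0$. ∎

## 3. A decreasing quantity near the solution

In this section we assume (1.5) and prove our main inequality. Let $M=\nabla^2f(x_*)^{1/2}$. Replacing $x$ by $M(x-x_*)$ replaces $s_i$, $g_i$, $y_i$, $H_i$ by $Ms_i$, $M^{-1}g_i$, $M^{-1}y_i$, $MH_iM$. This preserves (1.1)–(1.4) and Q-superlinear convergence. After subtracting a constant from $f$, we may therefore assume that $x_*=0$ and

$$\nabla^2f(x)=I+O(\|x\|),\quad \nabla f(x)=x+O(\|x\|^2),\quad f(x)=\tfrac12\|x\|^2+O(\|x\|^3). \tag{3.1}$$

We examine the last two terms of (2.1) in turn. The term that is subtracted is

$$\Delta_i=\Delta(s_i,B_is_i)=\Delta(d_i,-g_i).$$

It does not depend on $\lambda_i$. The first lemma says that the unit step is a good one when $\Delta_i$ is small.

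**Lemma 3.1** Consider pairs $(x,d)$ with $\nabla f(x)^Td<0$, and let $\Delta=\Delta(d,-\nabla f(x))$.

(a) If $x\to0$ and $\Delta\to0$, then $\|x+d\|/\|x\|\to0$.

(b) There exists $c>0$ such that, whenever $\|x\|\le c$ and $\Delta\le c$, the step from $x$ to $x+d$ is acceptable, $\|x+d\|\le\|x\|/2$, and $f(x+d)\le f(x)/2$.

**Proof:** Let $x\to0$ and $\Delta\to0$. Lemma 2.1(a) and (3.1) give

$$d=-\nabla f(x)+o(\|\nabla f(x)\|)=-x+o(\|x\|),$$

which is (a). After division by $\|x\|^2$, the numbers

$$f(x),\qquad f(x+d),\qquad \nabla f(x)^Td,\qquad \nabla f(x+d)^Td$$

therefore tend to $1/2$, $0$, $-1$ and $0$. Since $\beta_1<1/2$ and $\beta_2>0$, each inequality required in (b) is strict in the limit. So all of them hold once $\|x\|$ and $\Delta$ are small enough. ∎

The second lemma bounds the term that is added in (2.1). It is the only part of the convergence proof that uses formula (1.3). To allow for safeguards, we admit any $\rho_i$ with

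$$|\rho_i-1|\le|\hat\rho_i-1|. \tag{3.2}$$

**Lemma 3.2** There exist $K>0$ and a ball $N=\{x:\|x\|\le r\}$, with $0<r\le c$ and $f\ge0$ on $N$, that have the following property. If $x_i\ne x_{i+1}$ lie in $N$ and $f_{i+1}\le f_i$, then $s_i^Ty_i>0$, $\hat\rho_i$ is defined, and $(\hat\rho_i-1)^2\le Kf_i$. Moreover, each $\rho_i$ satisfying (3.2) is positive and gives

$$\Delta(s_i,z_i)\le Kf_i\le c/2. \tag{3.3}$$

**Proof:** Take $r\le c$ so small that $\|x\|^2/4\le f(x)\le\|x\|^2$ on $N$, and $\nabla f$ vanishes in $N$ only at $0$. Put $m=\sqrt{f_i}\le r$. Both $x_i$ and $x_{i+1}$ have norm at most $2m$, so

$$G(\tau)=\nabla^2f(x_i+\tau s_i)=I+O(m),\qquad 0\le\tau\le1.$$

Here and below the implied constants depend only on $f$. We have $y_i=\int_0^1G(\tau)s_i\,d\tau$, and an integration by parts shows that the denominator of (1.3) equals

$$\int_0^1(6\tau-2)\,s_i^TG(\tau)s_i\,d\tau.$$

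The weight $6\tau-2$ has integral 1. Hence $y_i=s_i+O(m\|s_i\|)$, and both the numerator and the denominator of (1.3) are $\|s_i\|^2(1+O(m))$. For small $r$ they are positive, and $\hat\rho_i$ and $\rho_i$ are positive and equal to $1+O(m)$.

Thus $z_i=s_i+O(m\|s_i\|)$, and Lemma 2.1(a) gives $\Delta(s_i,z_i)=O(m^2)$. These estimates determine $K$. Finally, reduce $r$ so that $Kr^2\le c/2$. ∎

We now combine the lemmas by setting

$$\Phi_i=\psi(B_i)+2Kf_i.$$

**Theorem 3.3** Let $H_i$ be positive definite, let $x_i,x_{i+1}\in N$, and let $\rho_i$ satisfy (3.2). Suppose that the step is acceptable, and that $\lambda_i=1$ if the unit step is acceptable. Then $H_{i+1}$ is positive definite and

$$0\le\Phi_{i+1}\le\Phi_i-\tfrac12\Delta_i. \tag{3.4}$$

**Proof:** By Lemmas 2.1(b) and 3.2, $H_{i+1}$ is positive definite, $\Phi_{i+1}\ge0$, and

$$\Phi_{i+1}-\Phi_i\le-\Delta_i+Kf_i+2K(f_{i+1}-f_i)=-\Delta_i+K(2f_{i+1}-f_i).$$

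If $\Delta_i\le c$, then by Lemma 3.1(b) the unit step is taken and $2f_{i+1}-f_i\le0$. If $\Delta_i>c$, then $K(2f_{i+1}-f_i)\le Kf_i\le c/2<\Delta_i/2$. ∎

## 4. Local and global convergence of Biggs' method

In this section we prove Schnabel's two theorems, keeping his numbering. The first concerns unit steps, and uses neither a safeguard nor global convexity. If $\Phi_0\le c$, then $\Phi_i$ never exceeds $c$, and only the first case in the proof of Theorem 3.3 can occur.

**Theorem 4.1** Let $f$ be twice continuously differentiable near a point $x_*$ satisfying (1.5), and let $M=\nabla^2f(x_*)^{1/2}$. There exist $\varepsilon,\delta>0$ with the following property. If $H_0$ is symmetric and

$$\|x_0-x_*\|\le\varepsilon,\qquad \|M(H_0-\nabla^2f(x_*)^{-1})M\|_F\le\delta,$$

then iteration (1.1)–(1.2) with $\lambda_i=1$ and $\rho_i=\hat\rho_i$ is well defined, and $x_i\to x_*$ Q-superlinearly.

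**Proof:** Use the coordinates and constants of section 3, with $\beta_1=1/4$ and $\beta_2=1/2$. The condition on $H_0$ becomes $\|H_0-I\|_F\le\delta$. For small $\varepsilon$ and $\delta$, the statement

$$x_i\in N,\qquad H_i\text{ is positive definite},\qquad \Phi_i\le c \tag{4.1}$$

holds for $i=0$ by continuity.

If (4.1) holds for $i$, then $\Delta_i\le\psi(B_i)\le c$ by Lemma 2.1(c). By Lemma 3.1(b), the unit step is acceptable and $\|x_{i+1}\|\le\|x_i\|/2$. Lemma 3.2 shows that the update is defined, and Theorem 3.3 gives (4.1) for $i+1$.

Hence $x_i\to0$ and (3.4) holds for all $i$. So $\{\Phi_i\}$ converges and $\Delta_i\to0$. Lemma 3.1(a) now gives $\|x_{i+1}\|/\|x_i\|\to0$. ∎

Far from the solution $\hat\rho_i$ may be negative or undefined, so the global theorem confines $\rho_i$ to an interval. Fix $0<\rho_{\min}\le1\le\rho_{\max}$. We call $\rho_i$ a *safeguarded Biggs value* if it always lies in $[\rho_{\min},\rho_{\max}]$, and satisfies (3.2) whenever $\hat\rho_i$ lies in some fixed neighborhood of 1. For example, a value $\hat\rho_i$ outside the interval may be replaced by the nearer endpoint or by 1. If $\rho_{\min}<1<\rho_{\max}$, it may be replaced by any point of the interval.

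Two hypotheses below come from Powell's setting and are implicit in Schnabel's statement. The first is that $H_0$ is positive definite; with $H_0=-I$ no step would be acceptable. The second is that the unit step is preferred, which Schnabel states in his discussion of Powell's theorem.

**Theorem 4.2** Let $f:R^n\to R$ be convex, and twice continuously differentiable on the bounded set $D=\{x:f(x)\le f(x_0)\}$. Let $H_0$ be positive definite, and apply (1.1)–(1.2) with acceptable steps and safeguarded Biggs values.

(a) The iteration is well defined, $f_i\to\min f$, and the distance from $x_i$ to the set of minimizers tends to zero. In particular, $x_i\to x_*$ if $x_*$ is the only minimizer.

(b) Suppose also that a minimizer $x_*$ satisfies (1.5), and that $\lambda_i=1$ whenever the unit step is acceptable. Then $x_i\to x_*$ Q-superlinearly.

**Proof:** (a) Suppose that $x_i\in D$ and $H_i$ is positive definite, so that $g_i^Td_i<0$. The function

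$$\lambda\mapsto f(x_i+\lambda d_i)-f_i-\beta_1\lambda g_i^Td_i$$

is zero at $0$, negative for small $\lambda>0$, and positive once $x_i+\lambda d_i$ leaves $D$. At a minimizer over $\lambda>0$ it is negative and has zero derivative. This gives (1.4), so an acceptable step exists.

Put $t_i=-g_i^Ts_i>0$. Every acceptable step satisfies

$$f_i-f_{i+1}\ge\beta_1t_i,\qquad s_i^Ty_i\ge(1-\beta_2)t_i. \tag{4.2}$$

Thus $x_{i+1}\in D$, and $H_{i+1}$ is positive definite by Lemma 2.1(b). So the iteration is well defined. Since $f$ is bounded below on $D$, (4.2) also shows that $t_i\to0$.

Let $L$ bound $\|\nabla^2f\|$ on the compact convex set $D$. The average Hessian along the step maps $s_i$ to $y_i$ and has eigenvalues in $[0,L]$. Hence $\|y_i\|^2\le Ls_i^Ty_i$. Insert this, (4.2) and $B_is_i=-\lambda_ig_i$ into (2.3). Using $u\ge\log u$ in the second line, we find

$$\begin{aligned}\psi(B_{i+1})-\psi(B_i)&\le\frac L{\rho_{\min}}-\frac{\lambda_i\|g_i\|^2}{t_i}+\log\frac{\lambda_i\rho_{\max}}{1-\beta_2}\\ &\le\frac L{\rho_{\min}}+\log\frac{\rho_{\max}}{1-\beta_2}+\log\frac{t_i}{\|g_i\|^2}.\end{aligned}$$

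If $\inf\|g_i\|>0$, the right side tends to $-\infty$, which contradicts $\psi\ge0$. Hence $\inf\|g_i\|=0$. By convexity, $f_i-\min f\le\|g_i\|\operatorname{diam}D$. As $\{f_i\}$ decreases, it follows that $f_i\to\min f$. The remaining assertions follow from the compactness of $D$.

(b) By (1.5) and convexity, $x_*$ is the only minimizer, so $x_i\to x_*$. Pass to the coordinates of section 3. For large $i$ we have $x_i\in N$. Lemma 3.2 gives $\hat\rho_i\to1$, so (3.2) also holds for large $i$. Theorem 3.3 then applies to all later steps, so $\{\Phi_i\}$ converges and $\Delta_i\to0$. By Lemma 3.1, $\lambda_i=1$ for all large $i$ and $\|x_{i+1}\|/\|x_i\|\to0$. ∎

This completes the proof of the main result. Schnabel's Theorems 3.2 and 3.3 treat other choices of $\rho_i$, assuming a bound on $\sum|\rho_i-1|$. Our argument covers these as well, and needs only a bound on the sum of squares. (Square-summable secant errors also appear in the recent work of An [1].)

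**Corollary 4.3** Let $\rho_i$ be chosen by any rule for which $\sum_{j\le i}(\rho_j-1)^2\le\sigma$ for all $i$. Then Theorem 4.1 holds for these values if $\sigma>0$ is small enough. Theorem 4.2 holds for them with any finite $\sigma$, provided that $\rho_i\in[\rho_{\min},\rho_{\max}]$.

**Proof:** The proof of Theorem 4.2(a) uses only the bounds on $\rho_i$. We have $|\rho_i-1|\le1/2$ for all large $i$, and for all $i$ if $\sigma\le1/4$. For such $i$, in the setting of Lemma 3.2, the estimate $y_i=s_i+O(m\|s_i\|)$ and Lemma 2.1(a) give

$$\Delta(s_i,z_i)\le Kf_i+K(\rho_i-1)^2,\qquad Kf_i\le c/2,$$

for suitable $K$ and $r$. Add the nonnegative term $K\big(\sigma-\sum_{j<i}(\rho_j-1)^2\big)$ to $\Phi_i$. Its decrease cancels the extra term above, so (3.4) still holds. The two proofs then apply as written, with $\sigma$ small enough in the first to ensure $\Phi_0\le c$. ∎

## 5. An example with more than one minimizer

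In this section we show that Theorem 4.2(a) cannot be strengthened to convergence of $\{x_i\}$. We construct a run in which each step is a scaled copy of the first. Runs of this kind have served as counterexamples for nonconvex functions in Dai [5] and for nonsmooth convex functions in Xie [15]. Our function is convex and twice continuously differentiable. The case $\rho_{\min}=\rho_{\max}=1$ is the BFGS method.

**Theorem 5.1** Let $\beta_1=1/10$, $\beta_2=1/2$ and $0<\rho_{\min}\le1\le\rho_{\max}$. Let $\rho_i$ be the point of $[\rho_{\min},\rho_{\max}]$ nearest to $\hat\rho_i$. There exist a function $f:R^2\to R$ and a run satisfying the hypotheses of Theorem 4.2(a) for which

$$x_i=((-1)^i,\,2^{-i}).$$

The unit step is never acceptable in this run, so preferring it makes no difference.

**Proof:** Let $b=15+\sqrt{820}$ and $a=b/17$. Then $b^2=30b+595$ and $5/2<a<8/3$. Define

$$h(u,v)=v^4e^{a(u^2-1)/2},\qquad Q(u,v)=16u^2+v^2.$$

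The Hessian of $h$ has nonnegative diagonal and determinant $4av^6(3-au^2)e^{a(u^2-1)}$. So $h$ is convex on the set $Q\le18$. Take a smooth function $\chi$ of compact support that equals 1 on this set, and put

$$f=\chi h+C\max(Q-17,0)^3,\qquad C>0.$$

The second term is convex, and its Hessian is at least $6CI$ where $Q\ge18$. The Hessian of $\chi h$ is bounded. For large $C$, therefore, $f$ is convex. It is twice continuously differentiable and has bounded level sets. On the set $Q\le17$, which contains all the $x_i$, it has the same values and gradients as $h$.

Let $T=\operatorname{diag}(-1,1/2)$. Then $x_i=T^ix_0$ and $h(Tx)=h(x)/16$. Hence $f_i=16^{-i}$, $s_i=T^is_0$ and $g_i=16^{-i}T^{-i}g_0$, where

$$s_0=(-2,-1/2),\qquad g_0=(a,4),\qquad y_0=(-b/16,-7/2).$$

Define the positive definite matrices

$$A_0=\frac16\begin{pmatrix}7b+70&8b+140\\8b+140&16b+448\end{pmatrix},\qquad A_i=16^{-i}T^{-i}A_0T^{-i}.$$

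We claim that $B_i=A_i/\rho_{\min}$ and $\lambda_i=(b+21)/\rho_{\min}$ give the required run. By the scaling relations, it is enough to check the step $i=0$.

Direct calculation, using $b^2=30b+595$, gives

$$A_0s_0=-(b+21)g_0,\qquad A_1s_0=y_0,\qquad \frac{s_0^Ty_0}{s_0^TA_0s_0}=\frac{(b+14)/8}{8(b+14)}=\frac{\det A_1}{\det A_0}. \tag{5.1}$$

The first equation is (1.1). Next,

$$g_0^Ts_0=-(2a+2),\qquad g_1^Ts_0=(a-2)/8>0,\qquad f_0-f_1=15/16,$$

so the step is acceptable. The denominator of (1.3) is $5/8-7a/2<0$, and hence $\rho_0=\rho_{\min}$.

By (5.1), $B_1$ and the update (2.2) of $B_0$ both map $s_0$ to $z_0$, and they have the same determinant. These data determine a symmetric $2\times2$ matrix. Indeed, in an orthonormal basis beginning with $s_0/\|s_0\|$, the image of $s_0$ fixes the first row and column. Since $s_0^Tz_0>0$, the determinant then fixes the last entry. So $B_1$ is the updated matrix.

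Finally, the unit step leads to $x_0+\tau s_0$ with $\tau=1/\lambda_0<1/64$. Let

$$\phi(\tau)=f(x_0+\tau s_0)=(1-\tau/2)^4e^{-2a\tau(1-\tau)}.$$

Convexity gives $\phi(\tau)\ge1-(2a+2)\tau\ge7/8$. Therefore

$$-\phi'(\tau)=\phi(\tau)\Big[\frac2{1-\tau/2}+2a(1-2\tau)\Big]\ge\frac78\cdot\frac{31}{32}\,(2a+2)>-\frac12\phi'(0),$$

and the unit step violates the second condition in (1.4). ∎

## 6. Summary and concluding remarks

Both convergence theorems for Biggs' method follow from inequality (3.4). With a line search, the inequality holds from some iteration onward and forces $\Delta_i\to0$. With unit steps and a good start, it holds from the beginning and also keeps the iteration near the solution. We never estimate $\sum\|x_i-x_*\|$, count the good iterations, or bound the norms of $H_i$ and $B_i$. For a convex function with several minimizers, the correct conclusion is convergence to the solution set.

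Biggs' formula enters the convergence proof only through the fact that its numerator and denominator are integrals of the curvature along the step, against weights of integral 1. The value $\rho_i=1$ always satisfies (3.2), so sections 2–4 also prove the corresponding theorems of Broyden, Dennis and Moré and of Powell for the BFGS method, under the same hypotheses. Our results are asymptotic, and do not replace the explicit rates in [8,9,13].
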